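# Synthetic Decomposition as Analytic Continuation in Index Models with Separated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic decomposition predicts the outcome of a new policy in a target region by a convex combination of outcome-policy relationships from source regions. We ask which target relationships can be obtained in this way. We study single-index models with bounded outcomes and at least two continuous covariates, where every source index is separated from the target index by a fixed angle. However many sources are used, a target that they approximate arbitrarily well must be analytic on an explicit complex domain. Synthetic transferability therefore identifies the counterfactual without source data.

Two further results concern covariate densities bounded above and below on an ellipsoid. If the density is elliptical and the policy change is below a sharp threshold, the synthetic prediction equals a polynomial extrapolation of the target's own relationship, up to a power of the misfit. This does not require transferability. Under transferability, with a known target index and covariate distribution and at least logarithmically many sources, the minimax exponent is a harmonic measure. In the worst case over source pools, knowing the sources exactly does not improve it.

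KEY WORDS: Synthetic Decomposition, Transferability, Single-Index Models, Ridge Functions, Analytic Continuation

JEL CLASSIFICATION: C14, C25, C54

## 1. Introduction

A state that considers an unprecedented minimum wage has two ways to forecast employment. It can extend its own employment curve beyond the observed range, or it can borrow the curves of states that have been there. The first route rests on a functional form. The appeal of the second is that it appears not to.

Canen and Song (2023) develop the second route. They fit a convex combination of source relationships on the *matched group*, the people whose post-policy circumstances have a pre-policy counterpart in the target region. They then apply the combination to everyone else. Their *synthetic transferability condition* says that the combination reproduces the target relationship on both groups. In their minimum wage model it reads

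$$m_0(x'\gamma_0-v^*)=\sum_{k=1}^K w_k\,m_k(x'\gamma_k-v^*),\tag{1}$$

where $v^*$ is the new log minimum wage. Both the link $m_k$ and the coefficient $\gamma_k$ are specific to region $k$.

The left side of (1) depends on one index, and the right side is built from others. In this paper, we ask which links $m_0$ can arise in this way. Two classical facts bracket the answer. If (1) holds on an open connected set and no $\gamma_k$ is parallel to $\gamma_0$, then $m_0$ is a polynomial of degree below $K$. With arbitrarily many sources and unrestricted weights, every continuous $m_0$ can be approximated. One might thus expect the restriction to fade as $K$ grows, a relaxation that Canen and Song mention in a footnote.

For convex weights it does not fade. We assume that the outcomes are bounded and that the source indices stay a fixed angle away from the target index. We assume no smoothness of the links.

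First, any link that can be approximated arbitrarily well is analytic on a complex domain determined by the angle and the covariate support (Theorem 2.1). For bounded supports that are rotationally symmetric about the target index, we characterize these links and show that the domain is sharp. Hence the condition that justifies using the sources also identifies the counterfactual without them.

Second, we describe what the method computes when transferability is not assumed (Theorem 2.2). Let the covariates have an elliptical density bounded above and below on an ellipsoid, and let $r$ bound the absolute correlations between the source and target indices. Suppose the policy shifts the target index by less than $1-r$ times its half-range. Then the prediction lies within a power of its matched-group misfit of a polynomial extrapolation that does not involve the sources. This fails for larger shifts.

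Third, we measure the statistical value of the sources on ellipsoidal supports, taking the target index and the covariate distribution as known (Theorem 3.2). With $n$ target observations and transferability error $\epsilon$, an estimator that ignores the sources has error of order $(n^{-1/2}+\epsilon)^{\omega}$ up to logarithms, where $\omega$ is a harmonic measure. In the worst case over pools of logarithmic size, no estimator has a better exponent, even if it is given the source relationships exactly.

These results do not say that a particular pool cannot help. They also do not apply directly to the Texas estimates of Canen and Song, whose individual covariates are discrete.

**Related Literature** The polynomial property for fixed $K$ belongs to the theory of ridge functions; see Diaconis and Shahshahani (1984), Buhmann and Pinkus (1999) and Pinkus (2015). The density of linear spans is due to Vostrecov and Kreines (1961). Neither describes the closed convex hull, which is the object that matters for synthetic decomposition. Our main tool is the orthogonal ridge expansion of Logan and Shepp (1975) and Petrushev (1998).

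That missing directions are exponentially costly is familiar from limited-angle tomography (Davison, 1983), and qualitative analyticity is what the analytic wave front calculus would suggest (Hörmander, 1990, Chapter 8). Our passage to the complex plane is motivated by uniqueness theorems for the wave equation (Courant and Hilbert, 1962, Chapter VI). We are not aware of earlier versions of the characterization, of the threshold in Theorem 2.2, or of the risk comparison.

Demanet and Townsend (2019) and Trefethen (2020) obtain fractional-power error bounds for extrapolating a function that is assumed analytic. Gaillac and Gautier (2021) obtain quasi-analyticity in random coefficient models from moment restrictions. Here analyticity follows from transferability alone, and the lower bound must be realized by actual pools of sources.

Section 2 gives the model and the first two results. Section 3 treats estimation, and Section 4 concludes. The longer proofs are in the Supplemental Note.

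## 2. Synthetic Decomposition with Separated Sources

### 2.1. The Target and Source Populations

In region $k=0,1,\dots,K$, the average post-policy outcome of a person with covariates $x$ is a function of a linear index. We choose affine coordinates $x=(t,z)\in\mathbf R\times\mathbf R^{d-1}$ in which $t$ is the target index, and we absorb constants into the links. The target relationship is then $m_0(t)$. That of source $k$ is $m_k(\gamma_k'x)$, where $\gamma_k=(r_k,a_k)$ is a unit vector. A ***link*** is any Borel map $\mathbf R\to[0,1]$. Let $P_0$ be the covariate distribution in the target region.

**Assumption 2.1.** (i) $d\ge2$, and $P_0$ has a density that is positive on an open connected set $\mathcal X$ and zero elsewhere.

(ii) For a fixed $r\in(0,1)$, every source satisfies $|r_k|\le r$.

When the covariance matrix of $x$ is a multiple of the identity, $r_k$ is the correlation between the two indices. With
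$$\delta=\sqrt{1-r^2}/r,$$
condition (ii) reads $|a_k|\ge\delta|r_k|$. Any finite list of sources with no index parallel to the target's satisfies it for some $r$.

A ***pool*** is a finite list of sources satisfying (ii). For $\boldsymbol w$ in the simplex, let
$$S_{\boldsymbol w}(x)=\sum_k w_km_k(\gamma_k'x),$$
and let $\mathcal S_r$ collect these functions over all pools and weights. Write $\mathcal X^{\mathsf M}$ for the matched group, on which $m_0(t)$ is identified from pre-policy data, and $\mathcal X^{\mathsf U}$ for its complement. The parameter of interest is $\theta_0=\int m_0\,dP_0$. The prediction and misfit of Canen and Song are
$$\theta(\boldsymbol w)=\int_{\mathcal X^{\mathsf M}}m_0\,dP_0+\int_{\mathcal X^{\mathsf U}}S_{\boldsymbol w}\,dP_0,\qquad \rho^2(\boldsymbol w)=\int_{\mathcal X^{\mathsf M}}(m_0-S_{\boldsymbol w})^2dP_0.$$

We call a link $m$ ***synthesizable*** on an open set $A\subset\mathcal X$ if
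$$\inf_{S\in\mathcal S_r}\int_A(m(t)-S(x))^2\,dP_0(x)=0.$$
Synthetic transferability implies that $m_0$ is synthesizable on $\mathcal X$. So does approximate transferability with an error that vanishes, at any rate, as the pool grows.

### 2.2. Which Relationships Can Be Synthesized?

Let $\mathbb D(t,h)\subset\mathbf C$ be the open disc with center $t$ and radius $h$. Define
$$\Omega(A)=\bigcup\big\{\mathbb D(t,\delta R):\ \{z:(t,z)\in A\}\text{ contains a closed ball of radius }R\big\}.$$
The radius $\delta R$ measures how much the sources distinguish between people whom the target treats alike.

Identify $\mathbf C$ with $\mathbf R^2$. Let $\mathcal H$ be the weak* closed convex hull in $L^\infty(\mathbf R^2)$ of the functions $\zeta\mapsto g(e'\zeta)$, where $g$ is a link and $e$ is any unit vector.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. Let $A\subset\mathcal X$ be open and connected, with projection $J$ on the $t$-axis.*

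*(i) A link that is synthesizable on $A$ agrees a.e. on $J$ with a holomorphic function $F$ on $\Omega(A)$ such that $0\le\operatorname{Re}F\le1$.*

*(ii) Suppose that $A$ is bounded and of the form $\{(t,z):t\in J,\ |z|<R(t)\}$. A link is synthesizable on $A$ if and only if it agrees a.e. on $J$ with some $H\in\mathcal H$ that is harmonic on $\Omega(A)$. In particular, if $G$ is holomorphic near the closure of $\Omega(A)$ and real on $J$, then $\frac12+cG$ is synthesizable for all small real $c$.*

In (ii), take $G(\zeta)=(\zeta-\zeta_0)^{-1}+(\zeta-\bar\zeta_0)^{-1}$. This shows that every point outside the closure of $\Omega(A)$ is a pole of some synthesizable link, so the domain is sharp.

**Corollary 2.1.** *Suppose that Assumption 2.1 holds, that $P_0(\mathcal X^{\mathsf M})>0$, and that $m_0$ is synthesizable on $\mathcal X$. Then $\theta_0$ is determined by $P_0$ and the values of $m_0$ on the matched group.*

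**Proof:** By Theorem 2.1(i), $m_0$ agrees a.e. with a real analytic function on the interval $J$. The matched group reveals this function on a set of positive measure, which determines it on $J$. ∎

In the minimum wage model, $m_0$ is, up to sign conventions, the distribution function of unobserved match productivity. A kink in it anywhere in $J$ keeps the approximation error bounded away from zero over all pools of all sizes.

**Example (The Cauchy Link):** Let $A=J\times\{|z|<R\}$ with $0\in J$, and let $m(t)=\frac12+\frac1\pi\arctan(t/b)$ with $b>0$. Then $m$ is synthesizable if and only if $b\ge\delta R$. Necessity follows from Theorem 2.1(i) and the singularities at $\pm ib$.

For sufficiency, let $W$ be standard Cauchy. For $p\in[0,1]$, the variable $pW-(1-p)/W$ is again standard Cauchy (Pitman and Williams, 1967). Taking $p=(1-\delta z_1/b)/2$ gives
$$m(t)=P\Big\{t+\tfrac\delta2(W+W^{-1})z_1\ \ge\ \tfrac b2(W-W^{-1})\Big\}\quad\text{on }A.$$
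Since $|W+W^{-1}|\ge2$, each draw of $W$ defines an admissible source with a step link. Averages of independent draws converge to $m$. ∎

### 2.3. The Prediction without Transferability

We now specialize to ellipsoidal supports, normalized to the open unit ball $B$.

**Assumption 2.2.** (i) $\mathcal X=B$, and the density of $P_0$ is bounded above and away from zero on $B$.

(ii) The policy shifts the target index by $\Delta\in(0,2)$, so that the pre-policy relationship is $m_0(t-\Delta)$.

The matched group is then $\{x\in B:t<\tau\}$, where $\tau=1-\Delta$.

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold and that the density of $P_0$ depends only on $|x|$.*

*(i) Let $\Delta<1-r$. There are a constant $C$ and linear functionals $\Theta_L$ of the restriction of $m_0$ to $(-1,\tau)$, all depending only on $(P_0,\Delta,r)$, such that*
$$|\theta(\boldsymbol w)-\Theta_L(m_0)|\le e^{-L}+C^L\rho(\boldsymbol w)$$
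*for every integer $L\ge1$, every link $m_0$, every pool and every $\boldsymbol w$. Consequently, two predictions with misfit at most $\epsilon<1$, from any two pools, differ by at most $C'\epsilon^\beta$. The constants $C',\beta>0$ depend only on $(P_0,\Delta,r)$.*

*(ii) Let $\Delta>1-r$. There are a target and two pools that have zero misfit and give different predictions.*

The functional has the form
$$\Theta_L(m_0)=\int\big[(1-\chi_L(t))\,m_0(t)+\chi_L(t)f_L(t)\big]\,dP_0.\tag{2}$$
Here $f_L$ is a polynomial of degree $O(L)$, fitted to $m_0$ by weighted least squares on a fixed window in the matched range. The function $\chi_L$ rises from 0 to 1 within that range.

Below the threshold, therefore, agreement between well-fitting pools is not independent evidence that their prediction is right. It is forced by the fit, whatever the target does on the unmatched group. The proof does not optimize $C$ or $\beta$.

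### 2.4. Discussion on the Conditions

**2.4.1. Convexity.** By Lemma A.5, every polynomial in $t$ is a linear combination of admissible sources on $B$. Replacing the convex hull by the linear span thus removes the restriction in Theorem 2.1.

**2.4.2. Aligned Sources.** Add to every pool a fixed finite set of sources whose index is $t$. Along a subsequence their weights converge. Theorem 2.1(i) then applies to $m_0$ minus their weighted sum. Any non-analytic feature of the target must therefore be supplied by the aligned sources.

**2.4.3. Covariate-Dependent Weights.** Weights that may depend on all of $z$ also remove the restriction. Partition the range of $z$ into small cells with centers $z^{(k)}$. On cell $k$, use a single source with direction $(r,a)$ and link $u\mapsto m_0((u-a'z^{(k)})/r)$. This approximates any continuous $m_0$.

## 3. Estimation without Source Data

We maintain Assumptions 2.1 and 2.2. Let $\|\cdot\|$ be the $L^2$ norm under the uniform distribution $\lambda$ on $B$, which is equivalent to the $L^2(P_0)$ norm. The domain $\Omega(B)$ is the ellipse
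$$\Omega=\{t+iy:\ r^2t^2+y^2/\delta^2<1\}.$$
Its foci are $\pm1$, and its semi-axes sum to $\Lambda=1/r+\delta$.

### 3.1. Approximate Transferability

Under $\lambda$, the index $t$ has density $\varpi(t)\propto(1-t^2)^{(d-1)/2}$. Let $G_j$ be the orthonormal polynomials for $\varpi$, let $T_j$ be the Chebyshev polynomials, and let $D_j=\binom{j+d-1}{d-1}$. Define the compact convex set
$$\mathcal E_N=\Big\{\sum_{j<N}\alpha_jG_j:\ \alpha_0\in[0,1],\ \sum_{1\le j<N}T_j(1/r)^2\alpha_j^2\le\tfrac14\Big\}.$$

**Theorem 3.1.** *For every link $m_0$, every $S\in\mathcal S_r$ and every $N\ge1$, there is $f\in\mathcal E_N$ such that*
$$\|m_0-f\|\le\sqrt{D_N}\,\|m_0-S\|+\Lambda^{-N}.$$

The bound does not involve $K$. Whatever a pool approximates with error $\epsilon$, a polynomial of degree $O(\log(1/\epsilon))$ approximates with error $\epsilon$ up to logarithms.

### 3.2. Estimation

We observe $n$ i.i.d. pre-policy pairs $(Y_i,X_i)$ from the target region, with $X_i=(t_i,z_i)\sim P_0$. The outcome is binary with conditional mean $m_0(\tilde t_i)$, where $\tilde t_i=t_i-\Delta$. We treat $P_0$, $r$ and the target index as known.

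Let $p$ be the density of $\tilde t_i$, and let $I=[-1,\tau]$. Let $\nu(t)=((1+t)(\tau-t))^{(d-1)/2}$ on $I$ and zero elsewhere, with orthonormal polynomials $\pi_j$.

(**Step 1**) Compute $\hat m=\sum_{j<N}\hat b_j\pi_j$, where $\hat b_j=n^{-1}\sum_iY_i\,\pi_j(\tilde t_i)\,\nu(\tilde t_i)/p(\tilde t_i)$.

(**Step 2**) Let $\hat f$ be the projection of $\hat m$ on $\mathcal E_N$ in $L^2(\nu)$.

(**Step 3**) Report $\hat\theta_N=\int\hat f\,dP_0$.

### 3.3. Minimax Risk

Call a link $m_0$ ***$\epsilon$-transferable*** from a pool if $\min_{\boldsymbol w}\int(m_0-S_{\boldsymbol w})^2dP_0\le\epsilon^2$. Define
$$\mathcal R^{\mathsf S}(n,K,\epsilon)=\sup_{\text{pool}}\ \inf_{\hat\theta}\ \sup_{m_0}\mathbf E|\hat\theta-\theta_0|,\qquad \mathcal R^{\mathsf T}(n,K,\epsilon)=\inf_{\hat\theta}\ \sup_{\text{pool}}\ \sup_{m_0}\mathbf E|\hat\theta-\theta_0|.$$
Here the pool has at most $K$ sources, and $m_0$ is $\epsilon$-transferable from it. In $\mathcal R^{\mathsf S}$ the estimator knows the source relationships exactly. In $\mathcal R^{\mathsf T}$ it uses the target sample alone. Clearly $\mathcal R^{\mathsf S}\le\mathcal R^{\mathsf T}$.

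Let $\omega\in(0,1)$ be the harmonic measure of $I$ in $\Omega\setminus I$ at the point 1. This is the probability that planar Brownian motion started at 1 reaches $I$ before leaving $\Omega$.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $s=n^{-1/2}+\epsilon$. There is a constant $C$, depending only on $(P_0,\Delta,r)$, with the following properties.*

*(i) For all $K$ and $s\le1/3$,*
$$\mathcal R^{\mathsf T}(n,K,\epsilon)\le Cs^{\omega}(\log(1/s))^C.$$
*The estimator $\hat\theta_N$ with $N=\lceil\log(1/s)/\log\Lambda\rceil$ achieves this bound.*

*(ii) If $s\to0$ and $K\ge C\log(1/s)$, then $\mathcal R^{\mathsf S}(n,K,\epsilon)\ge s^{\omega+o(1)}$.*

*(iii) For all $n$ and $K$, $\mathcal R^{\mathsf T}(n,K,0)\le CK^C\,\mathcal R^{\mathsf S}(n,K+2,0)$.*

Combining the three parts gives
$$\mathcal R^{\mathsf T}(n,K,0)\le n^{o(1)}\,\mathcal R^{\mathsf S}(n,K+2,0)\quad\text{uniformly in }K.$$
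There is no conflict with the root-$n$ theory of Canen and Song, which fixes $K$ and bounds the Gram matrix of the sources away from singularity. For fixed $K$ and $\epsilon=0$, Lemmas A.2 and A.7 show that $\hat\theta_K$ is root-$n$ consistent as well.

## 4. Conclusion

In index models with continuous covariates and separated sources, synthetic transferability is an analyticity assumption on the target. Sources can transmit a feature that the target's own curve does not predict only if the separation or the constancy of the convex weights is given up. This suggests paying attention to index coefficients, as well as to fit, when choosing a pool. We leave open the sharp domain for nonlinear policy components and the corresponding theory for discrete covariates.

## References

Buhmann, M. D., and A. Pinkus (1999): "Identifying Linear Combinations of Ridge Functions," *Advances in Applied Mathematics*, 22, 103–118.

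Canen, N., and K. Song (2023): "Synthetic Decomposition for Counterfactual Predictions," arXiv:2307.05122, version of January 2025.

Cheney, E. W. (1966): *Introduction to Approximation Theory*. McGraw-Hill.

Courant, R., and D. Hilbert (1962): *Methods of Mathematical Physics*, Vol. II. Interscience.

Davison, M. E. (1983): "The Ill-Conditioned Nature of the Limited Angle Tomography Problem," *SIAM Journal on Applied Mathematics*, 43, 428–448.

Demanet, L., and A. Townsend (2019): "Stable Extrapolation of Analytic Functions," *Foundations of Computational Mathematics*, 19, 297–331.

Diaconis, P., and M. Shahshahani (1984): "On Nonlinear Functions of Linear Combinations," *SIAM Journal on Scientific and Statistical Computing*, 5, 175–191.

Gaillac, C., and E. Gautier (2021): "Nonparametric Classes for Identification in Random Coefficients Models when Regressors Have Limited Variation," arXiv:2105.11720.

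Hörmander, L. (1990): *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Logan, B. F., and L. A. Shepp (1975): "Optimal Reconstruction of a Function from Its Projections," *Duke Mathematical Journal*, 42, 645–659.

Petrushev, P. P. (1998): "Approximation by Ridge Functions and Neural Networks," *SIAM Journal on Mathematical Analysis*, 30, 155–189.

Pinkus, A. (2015): *Ridge Functions*. Cambridge University Press.

Pitman, E. J. G., and E. J. Williams (1967): "Cauchy-Distributed Functions of Cauchy Variates," *Annals of Mathematical Statistics*, 38, 916–918.

Trefethen, L. N. (2013): *Approximation Theory and Approximation Practice*. SIAM.

Trefethen, L. N. (2020): "Quantifying the Ill-Conditioning of Analytic Continuation," *BIT Numerical Mathematics*, 60, 901–915.

Vostrecov, B. A., and M. A. Kreines (1961): "Approximation of Continuous Functions by Superpositions of Plane Waves," *Soviet Mathematics Doklady*, 2, 1326–1329.

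---

# Supplemental Note

## A. Proofs

### A.1. Notation and Preliminary Results

The constant $C$ may change from line to line. It never depends on the pool, the weights, the links, $n$, $N$ or $L$. We write $\|f\|_E$ for the supremum of $|f|$ on a set $E$. For $g\in L^2(\varpi)$, let
$$c_j(g)=\int gG_j\varpi\,dt,\qquad \Pi_Ng=\sum_{j<N}c_j(g)G_j.$$
A polynomial $q$ has *type $j$* if its degree is at most $j$ and $q(-\xi)=(-1)^jq(\xi)$. Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbf R^d$, and let $e_1$ be the first unit vector.

We use the following standard facts.

**(F1)** (Logan and Shepp, 1975; Petrushev, 1998.) Let $Z_j$ be the Gegenbauer polynomial of degree $j$ and parameter $d/2$. It is a multiple of $G_j$, and $|Z_j|\le Z_j(1)=D_j$ on $[-1,1]$. For unit vectors $\gamma,\xi$ and $q$ of type $j$,
$$\int G_j(\gamma'x)G_l(\xi'x)\,d\lambda(x)=1\{j=l\}\frac{Z_j(\gamma'\xi)}{D_j},\qquad \int q(\xi)Z_j(\gamma'\xi)\,d\sigma(\xi)=q(\gamma).$$
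Also, $\|G_j\|_{[-1,1]}\le C(1+j)^{d/2}$.

**(F2)** (Bernstein; see Trefethen, 2013.) A polynomial $Q$ of degree $j$ satisfies $\|Q\|_\Omega\le\Lambda^j\|Q\|_{[-1,1]}$. If $f$ is holomorphic on $\Omega$, its $j$-th Chebyshev coefficient is at most $2\Lambda^{-j}\|f\|_\Omega$ in modulus. The same holds for every confocal ellipse, with its own $\Lambda$. Moreover, $\Lambda^j/2\le T_j(1/r)\le\Lambda^j$.

**(F3)** (Jackson; see Cheney, 1966, Chapter 4.) If $f\in C^L[-1,1]$ and $N\ge2L$, some polynomial of degree below $N$ is uniformly within $(\pi/N)^L\|f^{(L)}\|_{[-1,1]}$ of $f$. Since $\Pi_N$ is an orthogonal projection, it follows that for every link $g$ and every $\varphi\in C^L$ with compact support in $(-1,1)$,
$$\Big|\int(g-\Pi_Ng)\varphi\,dt\Big|\le(\pi/N)^L\,\|(\varphi/\varpi)^{(L)}\|_{[-1,1]}.\tag{A.1}$$

**(F4)** On a fixed bounded subset of $\mathbf R^d$, a polynomial $Q$ of degree below $N$ is bounded by $C^N\|Q\|$. This follows by expanding $Q$ in products of Legendre polynomials on a cube inside $B$.

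**Lemma A.1.** *For $q$ of type $j$ on $\mathbf R^d$, let $\psi_q(x)=D_j\int q(\xi)G_j(\xi'x)\,d\sigma(\xi)$. For any link $m$ and $S=\sum_kw_km_k(\gamma_k'x)$,*
$$\int\psi_q\,(m-S)\,d\lambda=c_j(m)q(e_1)-\sum_kw_kc_j(m_k)q(\gamma_k).\tag{A.2}$$
*Moreover, $\|\psi_q\|^2=D_j\int q^2d\sigma$, and such functions with different $j$ are orthogonal.*

**Proof:** Expand a link $g$ in the $G_l$ and apply the two identities in (F1). This gives $\int\psi_q(x)g(\gamma'x)\,d\lambda=c_j(g)q(\gamma)$, and hence (A.2). The same formula with $g=G_j$, integrated against $D_jq(\gamma)\,d\sigma(\gamma)$, gives the norm. Orthogonality follows from the first identity. ∎

### A.2. Proof of Theorem 3.1

For $j\ge0$, let $l=\min(j,N)$ and
$$q_j(\xi)=\frac{T_l(\xi_1/r)}{T_l(1/r)}\cdot\frac{Z_{j-l}(\xi_1)}{D_{j-l}}.$$
This polynomial has type $j$, with $q_j(e_1)=1$ and $|q_j(\gamma_k)|\le1/T_l(1/r)$. Its first factor is bounded by 1 on the sphere, and $\int Z_{j-l}(\xi_1)^2d\sigma=D_{j-l}$ by (F1). Hence
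$$\|\psi_{q_j}\|^2\le D_j/D_{j-l}\le D_l\le D_N,$$
where the middle inequality follows from $D_j=\prod_{i=1}^{d-1}(1+j/i)$.

Let $\alpha_j=\sum_kw_kc_j(m_k)q_j(\gamma_k)$. Lemma A.1 and Bessel's inequality give
$$\sum_{j\ge0}(c_j(m_0)-\alpha_j)^2\le D_N\|m_0-S\|^2.\tag{A.3}$$
A link has variance at most $1/4$. Thus, by Jensen's inequality,
$$\sum_{j\ge1}T_{\min(j,N)}(1/r)^2\alpha_j^2\le\sum_kw_k\sum_{j\ge1}c_j(m_k)^2\le\tfrac14.$$
Since $\alpha_0\in[0,1]$, the polynomial $f=\sum_{j<N}\alpha_jG_j$ lies in $\mathcal E_N$. The last display also gives
$$\Big(\sum_{j\ge N}\alpha_j^2\Big)^{1/2}\le\frac1{2T_N(1/r)}\le\Lambda^{-N}.$$
The result follows from (A.3) and the triangle inequality. ∎

The next lemma adds a coefficient bound to the classical polynomial property.

**Lemma A.2.** *If $m_0=S_{\boldsymbol w}$ a.e. on $B$ for a pool of $K$ sources, then $m_0$ agrees a.e. on $(-1,1)$ with an element of $\mathcal E_K$.*

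**Proof:** For $j\ge K$, the polynomial $q(\xi)=\xi_1^{j-K}\prod_k\xi'(e_1-r_k\gamma_k)$ has type $j$. It vanishes at every $\gamma_k$ and not at $e_1$. Hence $c_j(m_0)=0$ by (A.2). For $j<K$, (A.3) with $N=K$ gives $c_j(m_0)=\alpha_j$. ∎

### A.3. Proof of Theorem 2.1

Define the *lift* of a source $g(bt+a'z)$ with $|a|\ge\delta|b|$ as the function
$$t+iy\ \mapsto\ \tfrac12\sum_\pm g\Big(bt\pm y\sqrt{|a|^2/\delta^2-b^2}\Big).$$
The lift $\tilde S$ of a weighted sum $S$ of sources is the same weighted sum of their lifts. It belongs to $\mathcal H$ and takes values in $[0,1]$.

**Lemma A.3.** *Suppose that $S^{(l)}\in\mathcal S_r$ and $\|S^{(l)}-m\|\to0$. Then $F=\sum_jc_j(m)G_j$ is holomorphic on $\Omega$, and $\tilde S^{(l)}\to\operatorname{Re}F$ weak\* on $\Omega$.*

**Proof:** We suppress the index $l$ on the sources and weights. By (A.2), for every univariate $q$ of type $j$,
$$\sum_kw_kc_j(m_k)q(r_k)\to c_j(m)q(1).\tag{A.4}$$
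Taking $q=T_j(\cdot/r)$ gives $|c_j(m)|\le1/T_j(1/r)\le2\Lambda^{-j}$. By (F1) and (F2), the series for $F$ converges uniformly on every smaller confocal ellipse.

For $\zeta=t+iy$, let
$$q_{j,\zeta}(u)=\tfrac12\sum_\pm G_j\Big(ut\pm y\sqrt{(r^2-u^2)/(1-r^2)}\Big).$$
Odd powers of the square root cancel, so this is a polynomial of type $j$ in $u$. It satisfies $q_{j,\zeta}(1)=\operatorname{Re}G_j(\zeta)$.

Replacing each $m_k$ by $\Pi_Nm_k$ turns $\tilde S^{(l)}(\zeta)$ into
$$\sum_{j<N}\sum_kw_kc_j(m_k)q_{j,\zeta}(r_k).$$
By (A.4), this converges locally uniformly to $\operatorname{Re}\sum_{j<N}c_j(m)G_j(\zeta)$.

It remains to bound the effect of the replacement on the integral against a test function $\phi\in C_c^\infty(\Omega)$. Each argument of $m_k$ in the lift has the form $e'(rt,y/\delta)$ with $|e|=1$. The images of $\phi\,dt\,dy$ under these maps have uniformly $C^1$ densities, supported in one compact subset of $(-1,1)$. By (A.1) with $L=1$, the effect is $O(1/N)$ uniformly in $l$. Let $l\to\infty$ and then $N\to\infty$. ∎

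**Proof of Theorem 2.1:** (i) Let $S^{(l)}\to m$ in $L^2(P_0)$ on $A$. The functions are bounded and the density is positive, so they also converge in Lebesgue $L^2$ on bounded subsets of $A$.

Suppose that $\{t_0\}\times\{|z-z_0|\le R\}\subset A$. For small $\eta>0$, the set $A$ contains the ellipsoid that is the unit ball in the coordinates $((t-t_0)/\eta,\ (z-z_0)/R)$. In these coordinates the sources satisfy Assumption 2.1(ii) with $\delta R/\eta$ in place of $\delta$. The corresponding ellipse contains $\mathbb D(0,\delta R/\eta)$. Lemma A.3 therefore gives a holomorphic function on $\mathbb D(t_0,\delta R)$, with real part in $[0,1]$, that equals $m$ a.e. near $t_0$.

Every point of $J$ is such a center, so $m$ has a real analytic version on $J$. Each local function agrees with this version on the intersection of its disc with $J$. Two discs that meet share an open subinterval of $J$. Hence the local functions define a single $F$ on $\Omega(A)$.

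(ii) Here $\Omega(A)=\bigcup_{t\in J}\mathbb D(t,\delta R(t))$, and we may always take $z_0=0$. The change of coordinates above then leaves the lift unchanged. Any weak* limit point of $\tilde S^{(l)}$ thus belongs to $\mathcal H$ and equals $\operatorname{Re}F$ on $\Omega(A)$. This proves necessity.

Conversely, let $H$ be harmonic on $\Omega(A)$ and be the weak* limit of convex combinations $\sum_kw_kg_k(e_k'\zeta)$. Convolve with a smooth radial probability density supported in a disc of radius $\eta$. This replaces $H$ by $H^\eta$, and it replaces each $g_k$ by a link $g_k^\eta$ whose derivatives of each order are bounded uniformly along the sequence. The functions
$$\Psi^{(l)}(\zeta,u)=\sum_k\frac{w_k}2\sum_\pm g_k^\eta(e_k'\zeta\pm u)$$
solve the wave equation in the plane, with time variable $u$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^2$ to a solution $\Psi$ with initial value $H^\eta$ and initial velocity zero.

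On $\mathbb D(t,\delta R(t)-\eta)$, the mean value property gives $H^\eta=H$, and $H$ is a stationary solution there. By finite speed of propagation,
$$\Psi(t,u)=H(t)\quad\text{for }t\in J,\ |u|<\delta R(t)-\eta.$$
The maps $x\mapsto\Psi^{(l)}(t,\delta z_1)$ belong to $\mathcal S_r$, because their indices are $bt\pm\delta z_1$ with $|b|\le1$. They converge to $H(t)$ on $\{x\in A:|z|<R(t)-\eta/\delta\}$. Letting $\eta\to0$ proves sufficiency.

For the last statement, extend $\operatorname{Re}G$ from $\Omega(A)$ to a function in $C_c^\infty(\mathbf R^2)$. By Fourier inversion it equals $\int\cos(\xi'\zeta+\vartheta(\xi))\,d\mu(\xi)$ for a finite measure $\mu$. If $2|c|\,\mu(\mathbf R^2)\le1$, then $\frac12+c\operatorname{Re}G$ is a mixture of functions $g(e'\zeta)$ with $g$ a link. Hence it belongs to $\mathcal H$. ∎

### A.4. Proof of Theorem 2.2

Let $\tau>r$. Fix $r<\tau_0<\tau_1<\tau$, and let $\mathcal K=\{x\in\bar B:t\ge\tau_1\}$. The function $t+\delta\sqrt{1-t^2}$ is strictly decreasing on $[r,1]$. Hence there are $R<\sqrt{1-\tau_0^2}$ and $\kappa<1$ such that
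$$|t-\tau_0|+\delta|z|\le\kappa\delta R\quad\text{on }\mathcal K.$$
Choose $\eta>0$ so that the ellipsoid $E=\{(t-\tau_0)^2/\eta^2+|z|^2/R^2<1\}$ lies in the matched group.

For a unit vector $\gamma=(b,a)$ with $|b|\le r$, let
$$\ell_\gamma(x)=\frac{b(t-\tau_0)+a'z}{h_\gamma},\qquad h_\gamma=(\eta^2b^2+R^2|a|^2)^{1/2}.$$
In the coordinates in which $E$ is the unit ball, $\ell_\gamma$ is an index with a unit coefficient vector. Since $|b|\le|a|/\delta$ and $h_\gamma\ge R|a|$, we have $|\ell_\gamma|\le\kappa$ on $\mathcal K$.

We use Ehrenpreis cutoffs (Hörmander, 1990, Section 1.4). Let $\chi_L:\mathbf R\to[0,1]$ be smooth, equal to 0 for $t\le\tau_1$ and to 1 for $t\ge\tau$, with $|\chi_L^{(j)}|\le(CL)^j$ for $j\le L+2$. One obtains it by convolving a step function with a smooth bump and $L+2$ uniform densities of width of order $1/L$.

**Lemma A.4.** *There is an integer $N_0$ such that, with $N=N_0L$, for every link $g$ and every such $\gamma$,*
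$$\Big|\int\chi_L(t)\,(g-\Pi_Ng)(\ell_\gamma(x))\,dP_0\Big|\le e^{-L}.$$

**Proof:** Define the vector field
$$V(x)=h_\gamma\,\frac{|x|^2\gamma-(\gamma'x)x}{|x|^2-(\gamma'x)^2}.$$
It satisfies $V'\nabla\ell_\gamma=1$ and $V'x=0$. On $\bar B$, the denominator vanishes only at multiples of $\gamma$, where $|t|\le r<\tau_1$. By compactness, $V$ is holomorphic and bounded on a complex neighborhood of $\mathcal K$, uniformly in $\gamma$.

The divergence of a smooth field tangent to all centered spheres integrates to zero on every centered ball. It therefore integrates to zero against the radial density of $P_0$. With $\mathcal Df=-\operatorname{div}(fV)$, repeated integration by parts gives
$$(iu)^j\int e^{iu\ell_\gamma}\chi_L\,dP_0=\int e^{iu\ell_\gamma}\,\mathcal D^j\chi_L\,dP_0,\qquad u\in\mathbf R.$$

Let $j\le L+2$. The value of $\mathcal D^j\chi_L$ at $x\in\mathcal K$ does not change if $\chi_L$ is replaced by its Taylor polynomial of degree $j$ at $x$. That polynomial is bounded by $e^{CL}$ within complex distance 1. Cauchy's estimate on $j$ nested polydiscs then gives
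$$|\mathcal D^j\chi_L|\le(Cj)^je^{CL}\le C^LL^j.$$

Thus the image of $\chi_L\,dP_0$ under $\ell_\gamma$ has a Fourier transform bounded by $C^L(L/|u|)^j$ for each $j\le L+2$. By Fourier inversion, splitting the integral at $|u|=L$, it has a density $\varphi\in C^L$ with
$$|\varphi^{(j)}|\le C^LL^{j+1},\qquad j\le L.$$
This density is supported in $[-\kappa,\kappa]$, where $|(1/\varpi)^{(j)}|\le C^{j+1}j!$. Leibniz's rule gives $|(\varphi/\varpi)^{(L)}|\le(CL)^L$. By (A.1), the integral in the lemma is at most $(\pi C/N_0)^L$. This is at most $e^{-L}$ for large $N_0$. ∎

**Proof of Theorem 2.2:** (i) Write $S_{\boldsymbol w}=\sum_kw_kg_k(\ell_{\gamma_k})$ and $m_0(t)=g_0((t-\tau_0)/\eta)$ for links $g_k$. With $N=N_0L$, let
$$S_N=\sum_kw_k(\Pi_Ng_k)(\ell_{\gamma_k}),\qquad f_L(t)=(\Pi_Ng_0)\big((t-\tau_0)/\eta\big),$$
and define $\Theta_L$ by (2).

By (F1), $S_N-f_L$ is an orthogonal projection of $S_{\boldsymbol w}-m_0$ under the uniform distribution on $E$. Its $L^2$ norm there is at most $C\rho(\boldsymbol w)$. By (F4), $\|S_N-f_L\|_B\le C^L\rho(\boldsymbol w)$.

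Since $\chi_L=1$ on the unmatched group,
$$\theta(\boldsymbol w)-\Theta_L(m_0)=\int_{\mathcal X^{\mathsf M}}\chi_L(m_0-S_{\boldsymbol w})\,dP_0+\int\chi_L(S_{\boldsymbol w}-S_N)\,dP_0+\int\chi_L(S_N-f_L)\,dP_0.$$
The three terms are bounded by $\rho(\boldsymbol w)$, by $e^{-L}$ (Lemma A.4), and by $C^L\rho(\boldsymbol w)$. This proves the inequality. Choosing $L=\lceil\beta\log(1/\epsilon)\rceil$ with $\beta=1/(1+\log C)$ gives the consequence.

(ii) Let $\tau<r$ and $\gamma=(r,\sqrt{1-r^2},0,\dots,0)$. The point $\gamma$ lies outside the closure of the matched group, so $u_0=\sup_{\mathcal X^{\mathsf M}}\gamma'x<1$. Take $m_0\equiv\frac12$. The two single-source pools with direction $\gamma$ and links $\frac12$ and $\frac12+\frac12\,1\{u>u_0\}$ both have zero misfit. Their predictions differ by $\frac12P_0\{\gamma'x>u_0\}>0$. ∎

### A.5. Proof of Theorem 3.2

**Lemma A.5.** *Let $Q$ be a real polynomial of degree below $L$ with $\|Q\|_\Omega\le L^{-4}/16$. For some $b\in[0,r/4]$, the function $\frac12+bt+Q(t)$ is the equally weighted average of a pool of $L$ sources on $B$.*

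**Proof:** For $k=1,\dots,L$, let
$$\vartheta_k=\pi(k-\tfrac12)/L,\qquad r_k=r\cos\vartheta_k,\qquad \gamma_k=\big(r_k,\sqrt{1-r_k^2},0,\dots,0\big).$$
For $j<L$, let
$$b_{jk}=\sum_{l\in\{-j,-j+2,\dots,j\}}T_{|l|}(1/r)\cos(l\vartheta_k).$$
Then $|b_{jk}|\le(j+1)\Lambda^j$. Every univariate $q$ of type $j$ satisfies
$$q(1)=\frac1L\sum_kb_{jk}\,q(r_k).\tag{A.5}$$
Indeed, for the basis $q=T_l(\cdot/r)$ this is the discrete orthogonality of cosines.

Apply (A.5) to $q(u)=\frac12\sum_\pm T_j(ut\pm\sqrt{1-u^2}\,z_1)$. The substitution $k\mapsto L+1-k$ changes the sign of $r_k$ and multiplies $b_{jk}$ by $(-1)^j$. Hence the two signs contribute equally, and
$$T_j(t)=\frac1L\sum_kb_{jk}T_j(\gamma_k'x).$$

Write $Q=\sum_{j<L}p_jT_j$ and let $h_k=\sum_jp_jb_{jk}T_j$. By (F2), $|p_jb_{jk}|\le2L\|Q\|_\Omega$, so $|h_k|\le1/8$ on $[-1,1]$. On this interval define
$$m_k(u)=\tfrac12+\tfrac14\operatorname{sgn}(r_k)\,u+h_k(u),$$
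with $\operatorname{sgn}0=0$. These functions take values in $[0,1]$. The average of the $m_k(\gamma_k'x)$ is $\frac12+bt+Q(t)$, with $b=\sum_k|r_k|/(4L)$. ∎

**Lemma A.6.** *If in addition $\|Q\|_I\le s/10$, then $\mathcal R^{\mathsf S}(n,L+2,\epsilon)\ge\frac14\big|\int Q\,dP_0\big|-\frac14\,1\{\epsilon\ge n^{-1/2}\}\,s/10$.*

**Proof:** Add two sources with directions $(r,\pm\sqrt{1-r^2},0,\dots,0)$ and link $\frac12+bu/r$ on $[-1,1]$. The enlarged pool generates both $m^0=\frac12+bt$ and $m^0+Q$ on $B$. Extend $m^0$ by constants outside $[-1,1]$, so that $\frac14\le m^0\le\frac34$.

If $\epsilon<n^{-1/2}$, let $m^1=m^0+Q\,1_{[-1,1]}$. The Kullback–Leibler divergence between the two samples is at most $\frac{16}3n(s/10)^2<\frac14$. By Pinsker's inequality, their total variation distance is below $\frac12$.

If $\epsilon\ge n^{-1/2}$, let $m^1=m^0+Q\,1_{(\tau,1]}$. This link is $\epsilon$-transferable because $s/10\le\epsilon$, and the two samples have the same distribution.

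The two values of $\theta_0$ differ by $|\int Q\,dP_0|$ in the first case, and by at least $|\int Q\,dP_0|-s/10$ in the second. Le Cam's two-point bound gives a risk of at least a quarter of this difference. ∎

**Lemma A.7.** *For every $f\in\mathcal E_N$,*
$$\|\hat f-f\|_\Omega\le CN^C\quad\text{and}\quad\mathbf E\|\hat f-f\|_I\le CN^C\big(n^{-1/2}+\|m_0-f\|\big).$$

**Proof:** Elements of $\mathcal E_N$ have $|\alpha_j|\le\Lambda^{-j}$, so the first bound follows from (F1) and (F2).

On $I$ we have $\nu\le Cp$ and $\nu\le C\varpi$. Each $\hat b_j$ is therefore unbiased for $\int m_0\pi_j\nu\,dt$, with variance at most $C/n$. Projection on a closed convex set is a contraction. Hence
$$\mathbf E\|\hat f-f\|_{L^2(\nu)}\le\mathbf E\|\hat m-f\|_{L^2(\nu)}\le C\sqrt{N/n}+C\|m_0-f\|.$$
The $\pi_j$ are rescaled copies of the $G_j$. By (F1), passing to the supremum norm on $I$ costs a factor of at most $CN^{(d+1)/2}$. ∎

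The set $\Omega\setminus I$ is doubly connected. Let $\Phi$ map it conformally onto an annulus $\{1<|\zeta|<M\}$, with $|\Phi|\to1$ at $I$ and $\Phi(1)>0$. By symmetry, $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$, so $\Phi$ is positive and increasing on $(\tau,1/r)$. The harmonic measure of $I$ is $1-\log|\Phi|/\log M$. It is therefore at least $\omega$ on $(\tau,1]$, and $\Phi(1)=M^{1-\omega}$.

The next construction is the classical one of Faber and Erokhin.

**Lemma A.8.** *There are an integer $N_1$ and real polynomials $Q_N$ of degree below $N_1N$ such that, as $N\to\infty$,*
$$\|Q_N\|_I\le e^{o(N)},\qquad\|Q_N\|_\Omega\le CM^N,\qquad\int Q_N\,dP_0\ge M^{(1-\omega)N}e^{-o(N)}.$$

**Proof:** By reflection, $\Phi$ extends holomorphically across $\partial\Omega$, up to and including the boundary of a larger confocal ellipse $\Omega_+$. For $\zeta\in\Omega_+$, let
$$F_N(\zeta)=\frac1{2\pi i}\oint_{\partial\Omega_+}\frac{\Phi(\xi)^N}{\xi-\zeta}\,d\xi.$$
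This function is real on the real axis.

Fix a small $\eta>0$, and move the contour to $\{|\Phi|=1+\eta\}$. On and outside the curve $\{|\Phi|=1+2\eta\}$, this gives
$$|F_N-\Phi^N|\le C_\eta(1+\eta)^N.$$
Inside that curve, the maximum principle gives $|F_N|\le C_\eta(1+2\eta)^N$. It follows that $\|F_N\|_\Omega\le CM^N$ and $\|F_N\|_{\Omega_+}\le C^N$, and that
$$\int F_N\,dP_0\ge P_0\{t>1-\eta\}\,\Phi(1-\eta)^N-C_\eta(1+2\eta)^N.$$
Since $\eta$ is arbitrary, $F_N$ satisfies the three bounds of the lemma.

By (F2) on $\Omega_+$, for large $N_1$, truncating the Chebyshev series of $F_N$ below degree $N_1N$ changes it by at most 1 on $\Omega$. Take $Q_N$ to be this truncation. ∎

**Proof of Theorem 3.2:** (i) With the stated $N$, Theorem 3.1 gives $f\in\mathcal E_N$ with $\|m_0-f\|\le CN^Cs$. Apply the maximum principle to $\log|\hat f-f|$ on $\Omega\setminus I$. Since the harmonic measure of $I$ is at least $\omega$ on $(\tau,1]$,
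$$\|\hat f-f\|_{[-1,1]}\le\|\hat f-f\|_I^{\omega}\,\|\hat f-f\|_\Omega^{1-\omega}.$$
Lemma A.7 and Jensen's inequality yield $\mathbf E|\hat\theta_N-\theta_0|\le CN^Cs^\omega$.

(ii) Fix $\eta\in(0,1)$. Let $N=\lfloor(1-\eta)\log(1/s)/\log M\rfloor$ and
$$Q=\frac{s\,Q_N}{10\max(1,\|Q_N\|_I)}.$$
Then $\|Q\|_I\le s/10$, and $\|Q\|_\Omega\le Cs^\eta\le(N_1N)^{-4}/16$ for small $s$. Lemma A.8 also gives
$$\int Q\,dP_0\ge s^{1-(1-\eta)(1-\omega)+o(1)},$$
which is of larger order than $s$. Apply Lemma A.6 with $L=N_1N$. It requires at most $N_1\log(1/s)/\log M+2$ sources, whatever $\eta$ is. Letting $\eta\to0$ proves the claim.

(iii) Let $\mathcal W$ be the supremum of $|\int Q\,dP_0|$ over real polynomials $Q$ of degree below $K$ with $\|Q\|_\Omega\le1$ and $\|Q\|_I\le n^{-1/2}$. By Lemma A.2, we may take $m_0\in\mathcal E_K$. By homogeneity,
$$|\hat\theta_K-\theta_0|\le\mathcal W\big(\|\hat f-m_0\|_\Omega+\sqrt n\,\|\hat f-m_0\|_I\big).$$
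Lemma A.7 then gives $\mathcal R^{\mathsf T}(n,K,0)\le CK^C\mathcal W$. Lemma A.6, applied to $Q/(16K^4)$ with $L=K$ and $\epsilon=0$, gives $\mathcal R^{\mathsf S}(n,K+2,0)\ge\mathcal W/(64K^4)$. The two bounds together prove the claim. ∎
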